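\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\hgt}{\operatorname{ht}}

\title{On the Undecidability of Recurrent Reachability with Linear Deadlines for Continuous Linear Dynamical Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A trajectory of $d\boldsymbol{x}/dt=A\boldsymbol{x}$ meets a hyperplane at the zeros of an exponential polynomial. We ask whether it keeps returning to the hyperplane when each return has a deadline. Our main result is that it is undecidable whether an exponential polynomial has a zero in $[T,2T]$ for all sufficiently large $T$. This holds for the solutions of one fixed linear differential equation with constant rational coefficients, the input being a vector of rational initial conditions. Moreover, no algorithm approximates the limit superior of the ratios of consecutive zeros to within any constant factor. In contrast, for equations of every order with real algebraic data, it is decidable whether the gaps between zeros are bounded. These results are unconditional. The Infinite Zeros Problem, in which there is no deadline, remains open.
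\end{abstract}

\section{Introduction}

Let $\boldsymbol{x}(t)$ solve $d\boldsymbol{x}/dt=A\boldsymbol{x}$, where $A$ and $\boldsymbol{x}(0)$ have real algebraic entries. Such a system has a single trajectory, with no inputs and no switching. The times at which it lies on a hyperplane with algebraic coefficients are the zeros of an \emph{exponential polynomial}, that is, a solution $f:\R_{\ge0}\to\R$ of an equation
\begin{equation}\label{eq:ode}
f^{(n)}+a_{n-1}f^{(n-1)}+\dots+a_0f=0
\end{equation}
whose coefficients and initial conditions are real algebraic numbers.

The \emph{Infinite Zeros Problem} asks whether these visits go on forever. Chonev, Ouaknine and Worrell~\cite{COW16} decided it up to order $7$, and later up to order $8$~\cite{COW23}. They also showed that an algorithm at order $9$ would compute the Lagrange constants of real algebraic numbers. This explains why algorithms are hard to find, but it does not exclude them. It leaves open whether the recurrence of zeros is difficult only because number theory is incomplete, or whether it can encode arbitrary computation.

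We show that it can, as soon as one asks how long the next visit takes. The following analogue of Bertrand's postulate is undecidable:
\begin{quote}
Given an exponential polynomial $f$, does $f$ have a zero in $[T,2T]$ for all sufficiently large $T$?
\end{quote}
The equation~(\ref{eq:ode}) can be fixed, and all data can be taken rational. The number $2$ plays no special role. For any $1<c\le C$, no algorithm separates the functions that vanish in every late interval $[T,cT]$ from those with arbitrarily late zero-free intervals $[T,CT]$ (Theorem~\ref{thm:main}).

This has a direct bearing on the hardness result just mentioned. If $t_1<t_2<\cdots$ are the zeros of $f$, then $\limsup t_{n+1}/t_n$ measures how sparse they can become, much as the Lagrange constant of a number reflects the growth of its continued fraction denominators. Computability of Lagrange constants of algebraic numbers is open. The constant attached to $f$ provably cannot be computed from $f$, even to within a constant factor. We also deduce undecidability results for continuous-time Markov chains and for one fixed formula of temporal logic.

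On the positive side, we decide at every order whether the gaps between the zeros of $f$ are bounded. If they are not, there are gaps of polynomial length (Theorem~\ref{thm:bounded}). So whether $f$ vanishes in $[T,T+\phi(T)]$ for all large $T$ is decidable when $\phi(T)\to\infty$ and $\phi(T)=T^{o(1)}$, and undecidable when $\phi(T)=T$.

We do not settle the Infinite Zeros Problem itself, and we do not treat deadlines $T^\epsilon$ with $0<\epsilon<1$. Our undecidable instances have repeated, purely imaginary characteristic roots. Their order is very large and we have not estimated it.

\subsection{Related Work}

The existence of a single zero is the Continuous Skolem Problem~\cite{BDJB10}. On bounded intervals it is decidable subject to Schanuel's Conjecture~\cite{COW16b}. Recent preprints announce decidability of its discrete counterpart~\cite{Sk1,Sk2}. The distribution of gaps for real-rooted exponential sums is studied in~\cite{AV23}.

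The closest undecidability result that we know of is due to Collins, Hanzon and Neumann~\cite{CHN26}. They construct a computable subfield of $\R$, containing $\pi$, over which the existence of a zero, and of infinitely many zeros, is undecidable. Other results use nested sines~\cite{Ric68,Lac03}, products of several matrix exponentials~\cite{OPSW19}, or, in discrete time, an algebraic set of initial points~\cite{KKOW24}. We use one trajectory and rational data.

Like Richardson~\cite{Ric68}, we reduce from Hilbert's tenth problem by way of approximate real solutions. That an exponential polynomial can measure errors of Diophantine approximation is the idea behind the hardness proof in~\cite{COW16}. The use of units to produce simultaneous approximations to a basis of a number field is classical; see Peck~\cite{Pec61}. The pigeonhole step in Appendix~\ref{app} adapts an argument of Croot, Ruzsa and Schoen~\cite{CRS07}.

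\section{Mathematical Background}

\subsection{Exponential Polynomials}

Exponential polynomials are the real-valued functions $\sum_jP_j(t)e^{\lambda_jt}$ in which the $\lambda_j$ and the coefficients of the polynomials $P_j$ are algebraic~\cite{BDJB10}. They form a ring. We call one \emph{rational} if its Taylor coefficients at $0$ are rational. It then solves an equation~(\ref{eq:ode}) with rational coefficients and initial conditions: replace the characteristic polynomial by the product of its conjugates.

\subsection{Number-Theoretic Tools}

Let $K\subset\R$ be a totally real number field of degree $d$, and let $\hgt$ denote the absolute logarithmic height. It is invariant under conjugation, and for $x,y\in K^*$ and every embedding $\sigma$ we have
\[
\hgt(xy)\le\hgt x+\hgt y,\qquad \hgt(x^n)=|n|\hgt x,\qquad \bigl|\log|\sigma x|\bigr|\le d\hgt x .
\]
For $h\ge1$, at most $e^{O(h)}$ elements of $K$ have height at most $h$. Liouville's inequality states that $|x-1|\ge(2e^{\hgt x})^{-d}$ if $x\ne1$. See~\cite{BG06} for these facts. We need two sharper bounds, which are standard consequences of the theorems of Baker and Roth.

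\begin{theorem}\label{thm:BR}
Let $\mu\in K^*$ and let $w$ be a unit of $K$ with $\mu w\neq1$. Let $H\ge\max(1,\hgt\mu)$ and $L\ge\hgt w$. Then
\begin{enumerate}
\item[(a)] $\log|\mu w-1|\ge-C_0H\log(2+L/H)$, where $C_0$ depends only on $K$;
\item[(b)] $\log|\mu w-1|\ge-3dH-\eta L-C_\eta$ for every $\eta>0$, where $C_\eta$ depends only on $K$ and $\eta$.
\end{enumerate}
\end{theorem}
\begin{proof}
We may assume that $x=\mu w$ satisfies $|x-1|<1/2$. For (a), write $w$ in terms of fundamental units, with exponents $O(L)$. Apply Baker's sharpened bound~\cite{Bak73}, in the form of~\cite[Corollary 2.3]{Mat00}, with $\log|\mu|$ as the last logarithm. The weighted bound on the coefficients in that result is $O(1+L/H)$. (If $\mu=\pm1$, the usual bound $-O(\log(2+L))$ suffices.)

For (b), let $0<\eta'\le\min(1,\eta/d)$. Roth's Theorem over $K$~\cite[Section 6.2]{BG06} gives $c'>0$ such that
\[
\prod_\sigma\min(1,|\sigma x-\alpha_\sigma|)^{1/d}\ge c'e^{-(2+\eta')\hgt x}
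\]
for all $x\in K\setminus\{0,1\}$ and all $\alpha_\sigma\in\{0,1,\infty\}$, where $|y-\infty|$ means $1/|y|$. Take $\alpha_\sigma=1$ at the identity embedding, and the nearer of $0$ and $\infty$ elsewhere. Since $x$ and $\mu$ have the same finite valuations,
$\prod_\sigma\min(|\sigma x|,|\sigma x|^{-1})^{1/d}\le e^{-2\hgt x+2H}$.
Hence $|x-1|^{1/d}\ge(c'/2)e^{-2H-\eta'(H+L)}$.
\end{proof}

\begin{theorem}[Mahler~\cite{Mah53}]\label{thm:mahler}
For every $n$ there is $c(n)$ such that $|p(\pi)|\ge H^{-c(n)}$ for all $H\ge2$ and all non-zero $p\in\Z[x]$ of degree at most $n$ with coefficients bounded by $H$.
\end{theorem}

\begin{theorem}[Waldschmidt~\cite{Wal81}, in the form given in~\cite{Das23}]\label{thm:wald}
Let $M$ be an $m\times n$ matrix whose entries are logarithms of algebraic numbers. If $M$ has rank less than $mn/(m+n)$, then there are subspaces $X\subseteq\Q^m$ and $Y\subseteq\Q^n$ with $\dim X/m+\dim Y/n>1$ such that $x^TMy=0$ for all $x\in X$ and $y\in Y$.
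\end{theorem}

We use this through the following consequence.

\begin{lemma}\label{lem:recip}
Let $\lambda_0,\dots,\lambda_m$ be real logarithms of algebraic numbers, linearly independent over $\Q$. If their reciprocals span a $\Q$-vector space of dimension $n$, then $m\le n(n-1)$.
\end{lemma}
\begin{proof}
We use strong induction on $n$. Write $1/\lambda_i=p_i\cdot\theta$ with $\theta\in\R^n$ and non-zero $p_i\in\Q^n$. The $m\times n$ matrix with rows $\lambda_ip_i-\lambda_0p_0$ annihilates $\theta$, so has rank at most $n-1$. Suppose that $m>n(n-1)$. Then $n-1<mn/(m+n)$, and Theorem~\ref{thm:wald} gives subspaces $X,Y$, both necessarily non-zero.

Extend each $x\in X$ by $x_0=-\sum_{i\ge1}x_i$. For $y\in Y$ we have $\sum_ix_i(p_i\cdot y)\lambda_i=0$, so $x_i(p_i\cdot y)=0$ for all $i$. Thus $x$ is supported on $I=\{i:p_i\perp Y\}$. In particular $I\neq\emptyset$ and $\dim X\le|I|-1$. The reciprocals indexed by $I$ span a space of dimension at most $n'=n-\dim Y<n$. By induction, $\dim X\le n'(n'-1)$. But $\dim X>mn'/n\ge n'(n-1)$, a contradiction.
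\end{proof}

Finally, by the Davis--Putnam--Robinson--Matiyasevich Theorem~\cite{Mat93}, every recursively enumerable set $\cS\subseteq\N$ has the form
\begin{equation}\label{eq:dprm}
\cS=\{a\in\N:\exists x\in\Z^k\;P(a,x)=0\}
\end{equation}
for a polynomial $P$ with integer coefficients, of total degree $D\ge1$.

\subsection{First-Order Theory of the Reals}

We identify $\R/2\pi\Z$ with the unit circle, so that subsets of a torus can be semi-algebraic. Besides effective quantifier elimination and the \L ojasiewicz inequality, we use the following consequence of cell decomposition~\cite{BCR98}. The projection of a semi-algebraic set can be effectively split into finitely many semi-algebraic pieces, over each of which there is a continuous semi-algebraic section. We also use that a bounded semi-algebraic set of dimension $j$ can be covered by $O(r^{-j})$ balls of radius $r\le1$~\cite[Chapter 5]{YC04}.

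\section{Decidability for Constant Deadlines}

Say that $f$ has \emph{bounded gaps} if, for some $L$, every interval of length $L$ in $\R_{\ge0}$ contains a zero of $f$. The first half of the next proof extends to several frequencies the cell-decomposition argument of~\cite[Section 3]{COW16}.

\begin{theorem}\label{thm:bounded}
It is decidable whether an exponential polynomial $f$ has bounded gaps. If it does not, then there is $\epsilon>0$ such that, for all large $T$, the interval $[T,2T]$ contains a zero-free interval of length $T^\epsilon$.
\end{theorem}
\begin{proof}
Assume $f\not\equiv0$. Choose real algebraic $\beta_1,\dots,\beta_n$ with $n\geq1$, linearly independent over $\Q$, such that the imaginary part of each characteristic root is an integer combination of them. Then $f(t)=F(u(t),\beta t)$, where $u(t)=(t,e^{r_1t},\dots,e^{r_lt})$ for real algebraic $r_j$, and $F(u,x)$ is a polynomial in $u$ and the $\cos x_j,\sin x_j$.

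For any polynomial $G$ of this kind, $G(u(t),x)$ either vanishes identically or equals $t^je^{rt}(G^*(x)+O(1/t))$ uniformly in $x$, for some $j$ and $r$. Here $G^*$ is a computable non-zero trigonometric polynomial, which we call the leading coefficient of $G$.

Write $x^{(i)}$ for $x$ with its $i$-th coordinate deleted, and let $D_i=\{(u,x^{(i)}):\exists x_i\;F(u,x)=0\}$. Split $D_i$ into pieces over which $x_i$ can be chosen continuously and semi-algebraically. Let $R_i(x^{(i)})$ be the product of the leading coefficients of the polynomials that describe these pieces. There is a constant $C'$ such that, if $t\ge C'$ and $|R_i(x^{(i)})|\ge C'/t$, then each of these polynomials has at $(u(t),x^{(i)})$ the sign of its leading coefficient, or is identically zero. Hence
\[
O_i=\{x^{(i)}:R_i(x^{(i)})\ne0\text{ and }(u(t),x^{(i)})\in D_i\text{ for all large }t\}
\]
is a computable open semi-algebraic set. We show that $f$ has bounded gaps if and only if some $O_i$ is non-empty.

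\emph{Case I: some $O_i$ is non-empty}, say $O_n$. Put $\beta'=\beta^{(n)}$. There are an open box $B\subseteq\R^{n-1}$, a time $T_0$ and a continuous function $\varphi:[T_0,\infty)\times B\to\R$ with $F(u(t),p,\varphi(t,p))=0$. For fixed $p$, membership of $\varphi(t,p)$ in a given arc of the circle is a semi-algebraic condition on $u(t)$, so its truth is eventually constant. Therefore $\varphi(t,p)$ converges to a limit $\varphi_\infty(p)$, and $F^*(p,\varphi_\infty(p))=0$.

For each $p\in B$ there is a rational $\eta>0$ with $p+\eta\beta'\in B$ and $\varphi_\infty(p+\eta\beta')-\eta\beta_n\neq\varphi_\infty(p)$. Otherwise, by analyticity, $F^*$ would vanish on a line of direction $\beta$, and hence everywhere by Kronecker's Theorem. So there are also rationals $y_1<y_2$ and $T_1$ such that, for all $t\ge T_1$, a specified one of
\[
\varphi(t,p)\qquad\text{and}\qquad\varphi(t+\eta,p+\eta\beta')-\eta\beta_n
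\]
is at most $y_1$ and the other is at least $y_2$. There are countably many choices of these data, and each works for a locally closed set of points $p$. By Baire's Theorem, one choice works on a non-empty open set $B'$.

Let $t\ge T_1$ be such that $\beta t\equiv(p,y)\pmod{2\pi}$ with $p\in B'$ and $y_1<y<y_2$. Then $s\mapsto y+s\beta_n-\varphi(t+s,p+s\beta')$ changes sign on $[0,\eta]$, so $f$ has a zero in $[t,t+\eta]$. The flow $\beta t$ is minimal on the torus, so such times $t$ occur with bounded gaps.

\emph{Case II: every $O_i$ is empty.} Then every large zero $t$ satisfies $|R_i(\beta^{(i)}t)|<C'/t$ for all $i$. As Laurent polynomials in the complex exponentials of the coordinates, the $R_i$ have no common non-unit factor, because $R_i$ omits the $i$-th variable. So their common zero set $Z$ in the torus has dimension at most $n-2$. If $Z$ is empty then $f$ has finitely many zeros and we are done. Otherwise the \L ojasiewicz inequality gives $\theta>0$ such that $\beta t$ lies within $O(t^{-\theta})$ of $Z$ at every large zero $t$.

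Let $r=T^{-2\epsilon}$, with $2\epsilon<\theta$, and cover $Z$ by $O(r^{2-n})$ balls of radius $r$. The points $x$ for which the segment $x+[0,T^\epsilon]\beta$ comes within $2r$ of $Z$ form a set of measure $O(r^{2-n}\cdot T^\epsilon r^{n-1})=o(1)$. Fix $x$ outside this set.

Since $\beta$ is algebraic, there is $b$ with $|m\cdot\beta|^{-1}=O(|m|^b)$ for non-zero $m\in\Z^n$. Put $N=b+n+1$. Take a smooth non-negative function of mean $1$, supported within $r$ of $x$, with Fourier coefficients $O((r|m|)^{-N})$. Its integral along $\beta t$ for $T\le t\le3T/2$ is $T/2+O(r^{-N})$. This is positive for large $T$ if $2\epsilon N<1$. So some $t\in[T,3T/2]$ has $\beta t$ within $r$ of $x$, and then $[t,t+T^\epsilon]$ is zero-free.
\end{proof}

\section{Undecidability for Linear Deadlines}

\begin{theorem}\label{thm:main}
Let $1<c\le C$, and let $\cS\subseteq\N$ be recursively enumerable. There are an equation~(\ref{eq:ode}) with rational coefficients and non-zero solutions $f_a$ of it, with rational initial conditions computable from $a\in\N$, such that:
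\begin{enumerate}
\item[(i)] if $a\notin\cS$, then $f_a$ has a zero in $[T,cT]$ for all sufficiently large $T$;
\item[(ii)] if $a\in\cS$, then there are arbitrarily large $T$ such that $f_a$ has no zero in $[T,CT]$.
\end{enumerate}
In particular, it is undecidable whether a rational exponential polynomial has a zero in $[T,2T]$ for all sufficiently large $T$.
\end{theorem}

Here is the plan. Suppose that $\xi$ is a large algebraic integer whose other conjugates are small. At time $2\pi\xi$, suitable exponential polynomials display all those conjugates. For a unit $u$, some ratios of its small conjugates serve as a guess at a solution of $P(a,x)=0$. One factor of $f_a$ vanishes in every interval $[T,cT]$, unless a unit of size about $T$ guesses an approximate real solution. The other factors inspect the multiples of that unit by elements of $\Z[\sqrt2]$. These multiples carry the same guess, and each also displays an integer. A zero is produced if a guessed coordinate is near the displayed integer without being extremely near. Thus only an integer solution can create a long gap. The harder direction is the converse, where we must rule out accidental zeros caused by unrelated algebraic integers.

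\subsection{Reading algebraic integers}

Let $p_1,\dots,p_\ell$ be distinct primes. Put
\[
K=\Q(\sqrt{p_1},\dots,\sqrt{p_\ell}),\qquad\cO=\Z[\sqrt{p_1},\dots,\sqrt{p_\ell}],\qquad d=2^\ell .
\]
The Galois group $G$ is generated by the involutions $\tau_j$, where $\tau_j$ negates $\sqrt{p_j}$ and fixes the other generators. Below, $m$ ranges over the positive divisors of $p_1\cdots p_\ell$. The $\sqrt m$ form a basis of $\cO$, and $\sigma\sqrt m=\chi_m(\sigma)\sqrt m$, where the $\chi_m$ are the characters of $G$. For $\xi\in K$ write
\[
\|\xi\|=\max_\sigma|\sigma\xi|,\qquad\|\xi\|_*=\max_{\sigma\ne1}|\sigma\xi|,\qquad\hat\xi=(2\pi\,\sigma\xi)_{\sigma\in G}.
\]
Let $X=(X_\sigma)_{\sigma\in G}$ be variables, and let $N(X)=\prod_\sigma X_\sigma$.

\begin{lemma}\label{lem:read}
For each $Q\in K[X]$ of degree at most $n$ there is a non-zero exponential polynomial $g_Q$ with the following properties.
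\begin{enumerate}
\item[(a)] If $t$ is large and $g_Q(t)\le0$, then there is $\xi\in\cO$ with $|t-2\pi\xi|\le1$, $\|\xi\|_*\le1$ and $Q(\hat\xi)<0$.
\item[(b)] If $\xi\in\cO$ is large, $\|\xi\|_*\le\xi^{-1/d}$ and $Q(\hat\xi)<0$, then $g_Q(2\pi\xi)<0$, and $g_Q$ has a zero within $2\pi d$ of $2\pi\xi$.
\end{enumerate}
Moreover $g_Q=F_0+F_1\cdot Q((L_\sigma)_{\sigma})$, where $F_0$, $F_1$ and the $L_\sigma$ are rational exponential polynomials depending only on $K$ and $n$.
\end{lemma}
\begin{proof}
Let $\xi\in\cO$ be large, with $\|\xi\|_*\le1$. Then $Q(\hat\xi)$ is the value at $\pi$ of a polynomial over $K$ of degree at most $n$. Its coefficients have bounded denominators, and their conjugates are $O(\xi^n)$. Apply Theorem~\ref{thm:mahler} to the product of the conjugates of this polynomial. We obtain an integer $e\geq1$, depending only on $n$ and $d$, such that
\begin{equation}\label{eq:margin}
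Q(\hat\xi)<0\quad\Longrightarrow\quad Q(\hat\xi)\le-\xi^{1-e}.
\end{equation}
Put $\tilde Q=X_1^eQ$ and $n'=n+e$.

Let $\omega_m=1/(d\sqrt m)$. Given $t$, write $\omega_mt=2\pi a_m+\delta_m$ with $a_m\in\Z$ and $-\pi\le\delta_m<\pi$, and set $\xi(t)=\sum_ma_m\sqrt m$. By orthogonality of characters,
\begin{equation}\label{eq:conj}
2\pi\,\sigma\xi(t)=[\sigma=1]\,t-\sum_m\chi_m(\sigma)\sqrt m\,\delta_m ,
\end{equation}
where $[\sigma=1]$ is $1$ at the identity and $0$ elsewhere. Let $S$ be a Taylor polynomial of $\arcsin$ such that $S(\sin\delta)=\delta+O(\delta^{4dn'})$. Define
\begin{gather*}
L_\sigma(t)=[\sigma=1]\,t-\sum_m\chi_m(\sigma)\sqrt m\,S(\sin\omega_mt),\qquad
\Theta(t)=\sum_m(1-\cos\omega_mt),\\
g_Q(t)=1+\bigl(t\,\Theta(t)^d\bigr)^{2n'}+\tilde Q(L(t)).
\end{gather*}
The functions $L_\sigma$ and $\Theta$ are rational, because $S$ is odd and $\omega_m^2\in\Q$. We always have $\tilde Q(L(t))=O(t^{n'})$. By~(\ref{eq:conj}), if every $\delta_m$ is $O(t^{-1/(4d)})$ then
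\begin{equation}\label{eq:approx}
\tilde Q(L(t))=\tilde Q\bigl(\widehat{\xi(t)}\bigr)+O(1/t).
\end{equation}

If $g_Q(t)\le0$ then $t\Theta(t)^d=O(t^{1/2})$, so $\delta_m=O(t^{-1/(4d)})$. Now (\ref{eq:conj}) and~(\ref{eq:approx}) give (a) with $\xi=\xi(t)$.

For (b), put $t=2\pi\xi$. The coefficient of $\sqrt m$ in $\xi$ is $\omega_m\sum_\sigma\chi_m(\sigma)\sigma\xi=\omega_m\xi+O(\xi^{-1/d})$. Hence $\xi(t)=\xi$ and $t\Theta(t)^d=O(1/t)$. So $g_Q(t)<0$ by (\ref{eq:margin}) and~(\ref{eq:approx}). On the other hand, $g_Q(t')>0$ at every large $t'$ with $\cos(t'/d)=-1$. This gives the zero.
\end{proof}

\subsection{Units and their shapes}

From now on $\ell\ge3$ and $p_1=2$. For each $m>1$ choose a unit $\varepsilon_m>1$ of norm $1$ in $\Z[\sqrt m]$, and let $U$ be the group they generate. It is stable under $G$, and its elements are totally positive. The \emph{shape} of $u\in U$ is the vector $z(u)=(z_\sigma)_{\sigma\ne1}$ defined by
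\[
\sigma u=u^{-1/(d-1)}e^{z_\sigma}.
\]
It lies in the $(d-2)$-dimensional space $\mathcal Z$ of vectors with sum zero, on which we use the maximum norm. Since $\log\sigma\varepsilon_m=\chi_m(\sigma)\log\varepsilon_m$, the $\varepsilon_m$ are multiplicatively independent, and
\[
\Lambda=\{(\log u,z(u)):u\in U\}
\]
is a lattice of full rank in $\R\times\mathcal Z$.

\begin{lemma}\label{lem:units}
\begin{enumerate}
\item[(a)] For each $\theta>0$ there is a bound $B_\theta$ such that every real interval of length $\theta$ contains $\log u$ for some $u\in U$ with $|z(u)|\le B_\theta$.
\item[(b)] There are a subspace $E_0\subseteq\mathcal Z$ of dimension at least $\sqrt{d-2}-1$ and a constant $c_0>0$ with the following property. If $z^*\in E_0$ and $\delta>0$ is small, then for all large $J$ at least $c_0\delta^dJ$ units $u\in U$ satisfy $J\le\log u\le2J$ and $|z(u)-z^*|<\delta$.
\end{enumerate}
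\end{lemma}
\begin{proof}
Every point $(s,0)$ is within bounded distance of $\Lambda$. Also $\log U$ is dense in $\R$, so finitely many units suffice to correct the first coordinate to within $\theta/2$. This proves (a).

For (b), let $E=\R\times E_0$ be the smallest subspace that contains $(1,0)$ and is spanned by lattice vectors. The sum $\sum_{m>1}\chi_m$ equals $d-1$ at the identity and $-1$ elsewhere. So the coordinates of $(1,0)$ in the basis given by the $\varepsilon_m$ are $1/((d-1)\log\varepsilon_m)$. The dimension of $E$ is that of the $\Q$-span of these numbers, which is at least $\sqrt{d-2}$ by Lemma~\ref{lem:recip}.

By the Kronecker--Weyl Theorem, the line $s\mapsto(s,0)$ is equidistributed in the torus $E/(E\cap\Lambda)$. The ball of radius $\delta$ about $(0,-z^*)$ in this torus has measure at least a constant times $\delta^d$. Whenever $(s,0)$ lies in that ball, there is $u\in U$ with $|\log u-s|<\delta$ and $|z(u)-z^*|<\delta$. Each $u$ accounts for a set of times $s$ of length at most $2\delta\le1$, and the count follows.
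\end{proof}

Put $\sigma_0=\tau_2\tau_3$, and for $1\le j\le\ell$ let
\[
q_j(X)=X_{\sigma_0\tau_j}/X_{\sigma_0}.
\]
Neither index is the identity. For a function that is homogeneous of degree $0$, such as $q_j$, we write $q_j(\xi)$ instead of $q_j(\hat\xi)$. Then $q_j$ is an endomorphism of $K^*$ that preserves $U$, and $q_j(\xi)=1$ exactly when $\tau_j\xi=\xi$.

Given $A$ and a positive integer $h$, call $u\in U$ \emph{$h$-exceptional} if there is $\mu\in K^*$ with
\[
\hgt\mu\le h\qquad\text{and}\qquad0<|\mu\,q_2(u)-1|\le e^{-Ah}.
\]
Accidental zeros will occur only near exceptional units. The next lemma, proved in Appendix~\ref{app}, shows that these are rare.

\begin{lemma}\label{lem:sparse}
Let $b\ge1$, and let $A$ be sufficiently large in terms of $K$ and $b$. For $h_0\ge1$, let $n(J,h_0)$ be the number of $u\in U$ with $|z(u)|\le2$ and $J\le\log u\le2J$ that are $h$-exceptional for some $h\ge h_0$. Then $\limsup_{J\to\infty}n(J,h_0)/J=O(e^{-bh_0})$, with implied constant independent of $h_0$.
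\end{lemma}

\subsection{The reduction}

Fix $c$, $C$ and a representation~(\ref{eq:dprm}) of $\cS$. Choose $\ell\geq3$ so that $\sqrt{d-2}\ge k+\ell+3$. Let $G_0=\langle\tau_2,\dots,\tau_\ell\rangle$. The elements of $\cO$ fixed by $G_0$ form the ring $\Z[\sqrt2]$, whose conjugation we denote by $x\mapsto x'$.

\paragraph{The guess.}
Let $E_1$ be the subspace of $E_0$ on which $z_{\sigma_0\tau_j}=z_{\sigma_0}$ for all $j$. It has dimension at least $k+2$. Consider the linear forms $z_\alpha-z_\beta$ with $\alpha,\beta\ne1$ and $\alpha\beta\in G_0$. A vector annihilated by all of them is constant on $G_0\setminus\{1\}$ and on $G\setminus G_0$. If it lies in $E_1$ then the two constants agree, so it is zero. We can therefore choose $k+2$ of these forms, $z_{\alpha_i}-z_{\beta_i}$ for $0\le i\le k+1$, that are linearly independent on $E_1$. Define
\[
s_i=\frac{X_{\alpha_i}}{X_{\beta_i}}-1,\qquad v_i=\frac1{s_i},\qquad V=\sum_iv_i^2,\qquad\varepsilon=V^{-D}.
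\]
The numbers $v_i/2\pi$ are the guessed integers, and $\varepsilon$ is the precision to which we test them. Multiplying $\xi$ by a non-zero element of $\Z[\sqrt2]$ changes none of these functions, nor $q_2,\dots,q_\ell$.

Let $P_a(x_0,x)=x_0^DP(a,x/x_0)$, a homogeneous polynomial with integer coefficients. The quality of a guess is measured by
\[
\Psi=M\sum_is_i^2+V^B\sum_{j=1}^\ell(q_j-1)^2+(v_1-v_0-\kappa)^2+P_a(v_1-v_0,\dots,v_{k+1}-v_0)^2 .
\]
Here $\kappa$ is a rational approximation to $2\pi$. All constants are specified below.

\paragraph{The tests.}
Put
\[
\Omega=\sum_{\alpha,\beta\ne1}\frac{X_\alpha^2}{X_\beta^2},\qquad
R=X_1^2\Bigl(\sum_{\sigma\ne1}X_\sigma^2\Bigr)^{d-1}.
\]
For a totally positive unit $\zeta$ of $\Z[\sqrt2]$, put
\[
I_\zeta=N^2\left(\frac{(\zeta^{-1}+\zeta q_1)^2}{4q_1}\right)^{d},\qquad
\Delta_{i,\zeta}=\frac{1-I_\zeta s_i^{2d}}{2d\,s_i}.
\]
Writing $X/\eta$ for $(X_\sigma/\sigma\eta)_\sigma$, define
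\begin{align*}
\Phi_*&=\nu N^2+\frac{\Omega}{W}+\frac1{3|\Gamma|}\sum_{\eta\in\Gamma}\frac1{\Psi(X/\eta)},\\
\Phi_{i,\zeta}&=\frac{\Delta_{i,\zeta}^2}{16}+\frac{\varepsilon^2}{\Delta_{i,\zeta}^2}+R^{2A}\sum_{j=2}^\ell(q_j-1)^2
\qquad(0\le i\le k+1,\ \zeta=\zeta_0^{\pm1}).
\end{align*}
We say that $\xi$ \emph{triggers} one of these tests $\Phi$ if evaluating it at $\hat\xi$ involves no division by zero and gives a value less than $1$.

The meaning of $\Delta_{i,\zeta}$ is as follows. Let $u$ be a unit of $\cO$ with $q=q_1(u)>0$, and let $\xi=u\zeta x$, where $x=n+n'\sqrt2$ is a non-zero element of $\Z[\sqrt2]$. Then $N(\hat\xi)^2=(2\pi)^{2d}(xx')^d$ and $q_1(\xi)=qx'/(\zeta^2x)$. Hence
\begin{equation}\label{eq:y}
I_\zeta(\hat\xi)=y^{2d},\qquad\text{where}\quad y=\pi\bigl(q^{-1/2}x+q^{1/2}x'\bigr).
\end{equation}
For $q$ near $1$ we have $y=2\pi n+O(|q-1|\,\|x\|)$. Moreover $\Delta_{i,\zeta}(\hat\xi)=v_i(1-(y/v_i)^{2d})/2d$. Put $\theta=\bigl||y|-|v_i|\bigr|$. If $|v_i|$ is large in terms of $d$, the Mean Value Theorem and monotonicity give
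\begin{equation}\label{eq:delta}
|\Delta_{i,\zeta}(\hat\xi)|\ge0.9\min(\theta,6),\qquad\text{and}\qquad|\Delta_{i,\zeta}(\hat\xi)|\le1.1\,\theta\ \text{ if }\theta\le6 .
\end{equation}

\paragraph{The constants.}
They are chosen in the following order. Write $\mathcal I_T=[c^{1/3}T,c^{2/3}T]$.
\begin{enumerate}
\item $W$ is an integer such that every $\mathcal I_T$ contains $2\pi u$ for some $u\in U$ with $\Omega(u)<W/3$. It exists by Lemma~\ref{lem:units}(a).
\item Consider the quotients $\xi/u\in[1/2,2C]$ in which $\xi$ is a unit of $\cO$ with $\Omega(\xi)<W$, and $u\in U$ has $|z(u)|\le2$. Their conjugates are bounded. Let $\Gamma$ be the set of all units $\eta$ of $\cO$ with $\|\eta\|$ at most this bound. It is finite and stable under $G$.
\item $\kappa$ and $\nu$ are rationals with $(2\pi-\kappa)^2<1/(6|\Gamma|)$ and $1/4\le\nu(2\pi)^{2d}\le1/3$.
\item $\zeta_0$ is a power of $3-2\sqrt2$ with $\sqrt2\,\zeta_0c^{2/3}<|\eta|(c^{2/3}-c^{1/3})$ for all $\eta\in\Gamma$.
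\item Let $\xi=u\gamma$, where $u\in U$, $|z(u)|\le2$ and $\gamma\in\cO\cap[1/2,2C]$. Since $\gamma$ has norm at least $1$ in absolute value, $\|\gamma\|=O(\|\gamma\|_*)$. So there is a constant $c_1>0$ with
\begin{equation}\label{eq:R}
R(\hat\xi)\ge\max\bigl(2,c_1\|\gamma\|^{2d-2}\bigr).
\end{equation}
The integer $A$ is large enough for Lemma~\ref{lem:sparse} with $b=d^2+d+1$, and large enough that~(\ref{eq:R}) implies $R(\hat\xi)^A\ge4(2\|\gamma\|)^d$.
\item $B=2Ad+2D+2$ and $M=M_0(1+a)^D$, where the integer $M_0$ is large in terms of the preceding constants.
\end{enumerate}
Apart from $M$, none of these depends on $a$. They form a finite amount of data that is built into the reduction, so we do not need to compute them.

\paragraph{The function $f_a$.}
Clear denominators to write each test as $\Phi_1/\Phi_2$, where the polynomial $\Phi_2$ vanishes exactly where a division by zero occurs. Then $\xi$ triggers the test if and only if $Q(\hat\xi)<0$, where $Q=(\Phi_1-\Phi_2)\Phi_2$. Let $f_a$ be the product of the functions $g_Q$ of Lemma~\ref{lem:read} over all the tests, using one bound $n$ on the degrees for all tests and all $a$.

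Conjugating coefficients permutes the summands indexed by $\Gamma$ in $\Phi_*$, and either fixes or exchanges $\Phi_{i,\zeta_0}$ and $\Phi_{i,1/\zeta_0}$. If we clear denominators symmetrically, $f_a$ is therefore a polynomial over $\Q$ in $a$, $F_0$, $F_1$ and the $L_\sigma$. So $f_a$ is a polynomial in $a$ whose coefficients are fixed rational exponential polynomials. Hence all the $f_a$ solve one equation~(\ref{eq:ode}) with rational coefficients, and their initial conditions are rational and computable from $a$. The next two lemmas complete the proof of Theorem~\ref{thm:main}.

\subsection{Equations without a solution}

\begin{lemma}\label{lem:sound}
If $a\notin\cS$, then $f_a$ has a zero in $[T,cT]$ for all large $T$.
\end{lemma}
\begin{proof}
Implied constants here do not depend on $a$, $T$ or $M_0$. By Lemma~\ref{lem:read}(b), it suffices to find $\xi\in\cO$ that triggers a test and satisfies $2\pi\xi\in\mathcal I_T$ and $\|\xi\|_*\le\xi^{-1/d}$.

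Take $u_0\in U$ with $2\pi u_0\in\mathcal I_T$ and $\Omega(u_0)<W/3$. Then $\|u_0\|_*=O(T^{-1/(d-1)})$. For $\eta\in\Gamma$, the unit $u_0/\eta$ has exactly one large conjugate, so no non-trivial element of $G$ fixes it. Hence $s_i(u_0/\eta)\neq0$, and $\Psi(u_0/\eta)$ is defined. If all these values of $\Psi$ are at least $1$, then $u_0$ triggers $\Phi_*$ and we are done.

Otherwise $\Psi(u)<1$ for some $u=u_0/|\eta|$. Evaluating at $u$, we have $|v_i|>\sqrt M$ for all $i$, so $V>M$, and
\[
|q_j-1|<V^{-B/2},\qquad|v_1-v_0-\kappa|<1,\qquad|P_a(v_1-v_0,\dots,v_{k+1}-v_0)|<1.
\]
Theorem~\ref{thm:BR}(a) gives $|s_i|\ge(\log T)^{-O(1)}$, so $V\le(\log T)^{O(1)}$.

Let $n_i$ be an integer nearest to $v_i/2\pi$. Suppose that $|v_i-2\pi n_i|\le10\varepsilon$ for all $i$. Then $n_1-n_0=1$. Replacing each $v_i$ by $2\pi n_i$ changes the value of $P_a$ by $O((1+a)^DV^{(D-1)/2}\varepsilon)=O(1/M_0)$. Thus
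\[
(2\pi)^D\,|P(a,n_2-n_0,\dots,n_{k+1}-n_0)|<2,
\]
which forces $a\in\cS$. So there is an index $i$ with $10\varepsilon<|v_i-2\pi n_i|\le\pi$.

By the choice of $\zeta_0$, there is $n'\in\Z$ such that $\xi=u\zeta_0x$, with $x=n_i+n'\sqrt2$, satisfies $2\pi\xi\in\mathcal I_T$. Here $x=O(1)$ and $x'=2n_i-x=O(\sqrt V)$. Consequently
\[
\|\xi\|_*=O\bigl(\sqrt V\,T^{-1/(d-1)}\bigr)\le\xi^{-1/d},\qquad R(\hat\xi)=O(V^{d-1}).
\]
In~(\ref{eq:y}) we have $|y-2\pi n_i|=O(V^{(1-B)/2})\le\varepsilon$. So $9\varepsilon\le\theta\le3.2$, and (\ref{eq:delta}) gives $8\varepsilon\le|\Delta_{i,\zeta_0}(\hat\xi)|\le3.6$. Therefore
\[
\Phi_{i,\zeta_0}(\hat\xi)\le0.81+\tfrac1{64}+O\bigl(V^{2A(d-1)-B}\bigr)<1.\qedhere
\]
\end{proof}

\subsection{Equations with a solution}

\begin{lemma}\label{lem:complete}
If $a\in\cS$, then $f_a$ has no zero in $[T,CT]$ for arbitrarily large $T$.
\end{lemma}
\begin{proof}
Let $P(a,x_1,\dots,x_k)=0$ in integers. For a large integer $n_0$, put $n_1=n_0+1$ and $n_{i+1}=n_0+x_i$. The forms $z_{\alpha_i}-z_{\beta_i}$ are independent on $E_1$. So if $n_0$ is large enough, there is a shape $z^*\in E_1$ with $|z^*|\le1$ at which $v_i=2\pi n_i$ for all $i$. At this shape every $q_j$ equals $1$, and
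\[
\Psi=M\sum_i(2\pi n_i)^{-2}+(2\pi-\kappa)^2<\frac1{3|\Gamma|},
\]
again for large $n_0$. Fix such an $n_0$, large enough also for~(\ref{eq:delta}) to apply. Implied constants may now depend on $a$ and the $n_i$.

Let $h_0$ be large, and put $\delta=e^{-(d+1)h_0}$. Then $c_0\delta^d$ exceeds the bound $O(e^{-bh_0})$ of Lemma~\ref{lem:sparse}. By Lemma~\ref{lem:units}(b), there are therefore arbitrarily large $u\in U$ with $|z(u)-z^*|<\delta$ that are not $h$-exceptional for any $h\ge h_0$. They satisfy $|z(u)|\le2$ and
\[
\Psi(u)<\frac1{3|\Gamma|},\qquad v_i(u)=2\pi n_i+O(\delta),\qquad q_j(u)=1+O(\delta).
\]
Put $T=2\pi u$ for a large such $u$, and suppose that $f_a$ has a zero in $[T,CT]$. By Lemma~\ref{lem:read}(a), some test is triggered by an element $\xi=u\gamma$ with $\gamma\in\cO\cap[1/2,2C]$ and $\|\xi\|_*\le1$.

\emph{Case I: $\xi$ triggers $\Phi_*$.} The first summand of $\Phi_*$ shows that $\xi$ is a unit, and the second that $\Omega(\xi)<W$. So $\gamma\in\Gamma$. But then the term with $\eta=\gamma$ equals $1/(3|\Gamma|\Psi(u))>1$, a contradiction.

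\emph{Case II: $\xi$ triggers some $\Phi_{i,\zeta}$.} Then
\begin{equation}\label{eq:thin}
|q_j(\gamma)q_j(u)-1|<R(\hat\xi)^{-A}\qquad(2\le j\le\ell).
\end{equation}
Let $h=\lceil2\log\|\gamma\|\rceil$, so that $\hgt q_2(\gamma)\le h$. We have $q_2(\xi)\ne1$, because $\xi$ is large and $\tau_2\xi$ is not. If $h\ge h_0$, then $R(\hat\xi)\ge e^h$ by~(\ref{eq:R}), and (\ref{eq:thin}) makes $u$ $h$-exceptional. Hence $h<h_0$, and $\|\gamma\|\le e^{h_0}$.

By~(\ref{eq:thin}) and the choices of $A$ and $\delta$, for $j\ge2$ we now have
\[
|q_j(\gamma)-1|\le2R(\hat\xi)^{-A}+O(\delta)<(2\|\gamma\|)^{-d}.
\]
On the other hand, $q_j(\gamma)-1=\sigma_0(\tau_j\gamma-\gamma)/\sigma_0\gamma$. If the algebraic integer $\tau_j\gamma-\gamma$ were non-zero, taking its norm would give $|q_j(\gamma)-1|\ge(2\|\gamma\|)^{-d}$. So $G_0$ fixes $\gamma$, and $\gamma=\zeta(n+n'\sqrt2)$ for integers $n,n'$.

In~(\ref{eq:y}) we thus have $y=2\pi n+O(\delta e^{h_0})$, while $v_i(\xi)=2\pi n_i+O(\delta)$. If $|n|\ne n_i$, then $\theta\ge6$, so $|\Delta_{i,\zeta}(\hat\xi)|>4$ by~(\ref{eq:delta}). If $|n|=n_i$, then $\Delta_{i,\zeta}(\hat\xi)=O(e^{-dh_0})$. This is smaller than $\varepsilon(\xi)$, which stays bounded away from $0$ as $h_0$ grows. In neither case does $\xi$ trigger $\Phi_{i,\zeta}$, a contradiction.
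\end{proof}

\section{Consequences}

Throughout this section $\cS$ is undecidable. For a non-zero exponential polynomial $f$ with infinitely many positive zeros $t_1<t_2<\cdots$, let $\rho(f)=\limsup t_{n+1}/t_n$.

\begin{corollary}
Let $\lambda\ge1$. No algorithm, given a rational exponential polynomial $f$ for which $\rho(f)$ is defined and finite, always returns a rational number in $[\rho(f)/\lambda,\lambda\rho(f)]$.
\end{corollary}
\begin{proof}
Take $c=2$ and $C=10\lambda^4$ in Theorem~\ref{thm:main}. Apply Lemma~\ref{lem:read} to $\Q(\sqrt p)$, for a prime $p>C^2$, with $Q=N^2-2000$. For $\xi\neq0$ we have $Q(\hat\xi)<0$ exactly when $\xi$ is a unit. So the large zeros of $g_Q$ form clusters of bounded width, one at each time $2\pi w^j$, where $w>C$ is the fundamental unit of $\Z[\sqrt p]$. Thus $\rho(f_ag_Q)$ is always finite. It is at most $2$ if $a\notin\cS$. If $a\in\cS$, then a late interval $[T,CT]$ free of zeros of $f_a$ meets at most one cluster, so $\rho(f_ag_Q)\ge\sqrt C>3\lambda^2$.
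\end{proof}

The deadline can also be generated by the system itself. This gives a property that refers only to the order of events, namely the temporal formula $\mathbf{GF}(H_1\wedge(H_2\mathbin{\mathbf U}H_3))$.

\begin{corollary}
There are a rational square matrix $\boldsymbol A$ and rational open halfspaces $H_1,H_2,H_3$ for which the following is undecidable. Given a rational initial point, does the solution of $d\boldsymbol x/dt=\boldsymbol{Ax}$ admit arbitrarily large $s<t$ with $\boldsymbol x(s)\in H_1$, $\boldsymbol x([s,t))\subseteq H_2$ and $\boldsymbol x(t)\in H_3$?
\end{corollary}
\begin{proof}
Let $w=1+\sqrt2$. Apply Lemma~\ref{lem:read} to $\Q(\sqrt2)$ with $Q=N(N-50)$ and with $Q=N(N+50)$, obtaining $g_1$ and $g_3$. For large $j$, the function $g_1$ is negative at $2\pi w^j$ when $j$ is even, and $g_3$ is negative there when $j$ is odd. Eventually each is negative only within distance $1$ of these times. Take $c=2<w$ and $C=15>w^3$. Realise $-g_1$, $f_a^2$ and $-g_3$ as three coordinates of a fixed linear system, and let $H_1,H_2,H_3$ express their positivity. The property holds exactly when $a\in\cS$.
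\end{proof}

The last corollary uses a standard embedding into Markov chains; compare~\cite{AAOW15}.

\begin{corollary}
There is an irreducible finite continuous-time Markov chain with rational rates for which the following is undecidable. Given a rational initial distribution, does the probability of the first state take its stationary value somewhere in $[T,2T]$ for all large $T$?
\end{corollary}
\begin{proof}
Take $c=C=2$, and let $f_a$ be the first coordinate of a solution of $d\boldsymbol x/dt=\boldsymbol{Ax}$ in $\R^n$. Put $m=n+1$ and $E\boldsymbol x=(\boldsymbol x,-\sum_ix_i)$. Let $\Pi$ be the left inverse of $E$ that annihilates the all-ones vector $\boldsymbol1$. For a large integer $r$, the matrix $E\boldsymbol A\Pi+r(\boldsymbol1\boldsymbol1^T-mI)$ has positive off-diagonal entries and zero column sums, so it generates an irreducible chain. For a small rational $\eta>0$, the vector $\boldsymbol1/m+\eta e^{-rmt}E\boldsymbol x(t)$ is the distribution of this chain at time $t$, starting from a rational distribution. Its first coordinate equals $1/m$ exactly at the zeros of $f_a$.
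\end{proof}

\appendix
\section{Proof of Lemma~\ref{lem:sparse}}\label{app}

In this appendix, implied constants and $C_1,C_2,C_3$ depend only on $K$. Write $\psi=q_2$, and let $U_J$ be the set of $u\in U$ with $|z(u)|\le2$ and $J\le\log u\le2J$.

We use two facts about units $w\in U$ with $|z(w)|\le6$. First, since $\Lambda$ is a lattice, only $O(1+L)$ of them have $|\log w|\le L$. Second, $\psi(w)$ is conjugate to $\tau_2w/w$, whose logarithm is $-\frac d{d-1}\log w+O(1)$. Hence
\begin{equation}\label{eq:ht}
|\log w|/d-O(1)\le\hgt\psi(w)=O(1+|\log w|).
\end{equation}

Choose $C_1$ so that at most $e^{C_1h}$ elements of $K$ have height at most $h$, for $h\ge1$. Fix an integer $j_0\ge2$, and let $J$ be large. We split the values of $h$ into three ranges.

\emph{Range I: $h_0\le h\le(\log J)/(2C_1)$.} Suppose that $u,\tilde u\in U_J$ are $h$-exceptional with the same $\mu$, and put $w=u/\tilde u$. Then $|\psi(w)-1|\le4e^{-Ah}$. If $\psi(w)=1$, then $\log w=O(1)$ by~(\ref{eq:ht}). Otherwise Theorem~\ref{thm:BR}(a) gives $|\log w|\ge e^{Ah/C_2}$, provided that $A$ is large. So each $\mu$ accounts for $O(1+Je^{-Ah/C_2})$ units. If $A\ge C_2(C_1+b)$, summing over $\mu$ and $h$ gives
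\[
O\bigl(\sqrt J+Je^{-bh_0}\bigr)
\]
exceptional units in this range.

\emph{Range II: $(\log J)/(2C_1)\le h\le2^{-j_0}J$.} This range is covered by the intervals $[\bar h,2\bar h]$ with $\bar h=2^{-j}J$, $j\ge j_0$ and $\bar h\ge(\log J)/(4C_1)$. Fix such a $j$, and let $\mathcal B$ be the set of $u\in U_J$ that are $h$-exceptional for some $h\in[\bar h,2\bar h]$. For each $u\in\mathcal B$, fix $\mu_u$ with $\hgt\mu_u\le2\bar h$ and $|\mu_u\psi(u)-1|\le e^{-A\bar h}$.

A direct use of Theorem~\ref{thm:BR}(a) loses a factor of order $j$. We recover it by finding an approximation of smaller height. Let $m=\lceil\log_2j\rceil$, and consider the map
\[
\mathcal B^{m+1}\to U^m,\qquad(u_0,\dots,u_m)\mapsto(u_{i+1}/u_i^2)_{0\le i<m}.
\]
Each coordinate of the image takes $O(J)$ values. We claim that each fibre has $O(\bar h)$ elements.

Let $(u_i)$ and $(\tilde u_i)$ lie in one fibre. Put $w_i=u_i/\tilde u_i$ and $\mu_i=\mu_{u_i}/\mu_{\tilde u_i}$. Then
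\[
w_{i+1}=w_i^2,\qquad\hgt\mu_i\le4\bar h,\qquad|\mu_i\psi(w_i)-1|\le4e^{-A\bar h}.
\]
So $\mu_{i+1}/\mu_i^2=1+O(e^{-A\bar h})$, and this number has height at most $12\bar h$. For large $A$, Liouville's inequality forces it to equal $1$. Thus $\mu_m=\mu_0^{2^m}$, and
\[
\hgt\mu_0\le4\bar h/2^m\le4\bar h/j .
\]

Suppose that $\mu_0\psi(w_0)\ne1$. Apply Theorem~\ref{thm:BR}(a) with $H=\max(1,4\bar h/j)$ and $L=O(J)$. If $H=1$, then $H\log(2+L/H)=O(\log J)=O(\bar h)$. Otherwise $L/H=O(j2^j)$, so again $H\log(2+L/H)=O(\bar h)$. In both cases $A\bar h=O(\bar h)$, which is false for large $A$.

Hence $\psi(w_0)=1/\mu_0$, and (\ref{eq:ht}) gives $\log w_0=O(\bar h)$. This leaves $O(\bar h)$ possibilities for $w_0$. Since $w_0$ and $(u_i)$ determine $(\tilde u_i)$, the claim follows.

We conclude that $|\mathcal B|^{m+1}\le(C_3J)^m\cdot C_3\bar h=(C_3J)^{m+1}2^{-j}$. So Range II contributes at most
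\[
C_3J\sum_{j\ge j_0}2^{-j/(2+\log_2j)}
\]
units, and this series converges.

\emph{Range III: $h\ge2^{-j_0}J$.} Let $u\in U_J$ be $h$-exceptional. Apply Theorem~\ref{thm:BR}(b) with $H=h$, $L=O(J)$, and $\eta$ so small in terms of $K$ and $j_0$ that $\eta L\le2^{-j_0}J$. This gives $Ah\le(3d+1)h+C_\eta$. If $A\ge3d+2$, that is impossible for large $J$.

None of the conditions on $A$ depends on $j_0$ or $h_0$. Add the three contributions, divide by $J$, and let first $J$ and then $j_0$ tend to infinity. What remains is $O(e^{-bh_0})$. \qed

\end{document}
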